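# No Fenchel–Young Loss Makes Gradient Descent Faster than the Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, gradient descent (GD) reduces the training loss much faster than classical theory predicts if the stepsize is large or the loss is chosen well. Bao, Sakaue and Takezawa (2025) obtained iteration complexities as small as $\varepsilon^{-1/3}$ with Fenchel–Young losses, and suggested that these losses may also classify the training data sooner. We show that in the worst case none of them does. For every Fenchel–Young loss with a strictly convex potential and every constant stepsize, there is a four-dimensional dataset with margin $\gamma$ on which GD misclassifies an $\varepsilon$-fraction of the examples for $\Omega(1/(\gamma^2\varepsilon))$ steps. Separating $n$ examples therefore takes $\Omega(n/\gamma^2)$ steps. The hidden constant is universal, and the perceptron argument matches the bound for every such loss. For $\varepsilon\lesssim\gamma/\ln(1/\gamma)$, we extend the lower bound to all nonincreasing stepsize schedules and to a broad class of nonconvex and non-Lipschitz losses. The proofs construct long-lived oscillations that carry the classifier in a wrong direction.

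## 1 Introduction

Given examples $(\mathbf x_i,y_i)_{i\in[n]}$, write $\mathbf z_i=y_i\mathbf x_i$. A linear classifier is commonly trained by

$$
\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla L(\mathbf w_t),\qquad \mathbf w_0=\mathbf 0,\qquad L(\mathbf w)=\frac1n\sum_{i\in[n]}\ell(\langle\mathbf w,\mathbf z_i\rangle).\tag{GD}
$$

On separable data, both the stepsize and the loss $\ell$ affect how quickly $L$ decreases. Wu et al. [1] showed that a large constant stepsize brings the logistic loss below $\varepsilon$ in $\widetilde O(\varepsilon^{-1/2})$ steps. Bao et al. [2] showed that every constant stepsize works for many Fenchel–Young losses. For losses with separation margin, their bound is $O(n\gamma^{-2}\varepsilon^{-\alpha})$, with $\alpha=1/2$ for the Tsallis 2-entropy and $\alpha=1/3$ for the Rényi 2-entropy.

These rates are hard to compare, since each loss measures its own progress. Their common purpose is to reduce the training error

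$$
\operatorname{err}(\mathbf w)=\frac1n\,\bigl|\{i:\langle\mathbf w,\mathbf z_i\rangle\le0\}\bigr|.
$$

Bao et al. [2, Section 5] raise the possibility that losses with small $\alpha$ serve this purpose better, and ask whether their factor $n$ is essential. This leads to a minimax question: *if the loss and the stepsize are both chosen optimally, how fast can GD classify separable data?* We answer it up to a universal constant.

**Theorem 1 (Informal version of Corollary 4).** *For every Fenchel–Young loss with a strictly convex potential, GD with the best constant stepsize needs $\Theta(1/(\gamma^2\varepsilon))$ steps in the worst case to reach training error below $\varepsilon$. It needs $\Theta(n/\gamma^2)$ steps to separate the data. The hidden constants do not depend on the loss.*

This is the rate of the batch perceptron. Even a loss designed with knowledge of $n$, $\gamma$ and $\varepsilon$ cannot improve on it. Theorem 5 gives the same lower bound for decaying stepsizes and for losses outside the Fenchel–Young family.

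Large stepsizes are the main difficulty. With a small stepsize, GD is slow because it cannot move far. With an arbitrary stepsize, we must instead make GD move far in a wrong direction. We do so by keeping it oscillating for order $1/\gamma^2$ steps, without any quantitative smoothness assumption on the loss.

### 1.1 Related work

The closest result is due to Shamir [3], who proved an $\Omega(1/(\gamma^2\varepsilon))$ lower bound for the logistic loss with $\eta\le1$. We borrow his idea of setting a rare example against frequent ones. Schliserman and Koren [4] adapted it to other loss tails, still with stable stepsizes.

Beyond the stable regime, the lower bounds we know concern particular losses. For logistic regression in the plane, Crawshaw and Liu [5] showed that the oscillatory phase has worst-case length $n/\gamma+1/\gamma^2$, up to logarithms. Recent papers [6, 7] sharpen the analysis of that phase in higher dimension. Tyurin [8, 9] related large-stepsize logistic regression to the batch perceptron and gave a hard example for the latter. To our knowledge, no earlier lower bound of order $n/\gamma^2$ holds uniformly over losses and stepsizes.

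Our result cannot follow from an oracle lower bound, because other first-order methods are much faster. Normalized GD separates the data in $O(\ln n/\gamma^2)$ steps [10], large adaptive stepsizes need $O(1/\gamma^2)$ [11], and the smooth perceptron needs $O(\sqrt{\ln n}/\gamma)$ [12]. The lower bounds of Zhang et al. [11] for general batch first-order methods have orders $\min\{\ln n,\gamma^{-2}\}$ and $\min\{n,\gamma^{-2/3}\}$.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $g=-\ell'$. The *score* of an example $\mathbf z$ at time $t$ is $\langle\mathbf w_t,\mathbf z\rangle$. Superscripts label the distinct vectors of a dataset.

## 2 Preliminary on Fenchel–Young losses

Let $\phi:[0,1]\to\mathbb R$ be continuous and strictly convex, with $\phi(0)=0$ and $\phi(\mu)=\phi(1-\mu)$. Its binary *Fenchel–Young loss* [13] is

$$
\ell(z)=\phi^*(-z)=\max_{\mu\in[0,1]}\{-z\mu-\phi(\mu)\}.
$$

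We use the term in this sense throughout. It includes the losses in the main theorem of [2].

The loss is convex and nonnegative. Strict convexity makes the maximizer unique, and the maximizer equals $g(z)$. Together with symmetry, this gives the only properties that our main lower bound uses:

$$
g:\mathbb R\to[0,1]\text{ is continuous and nonincreasing},\qquad g(z)+g(-z)=1.\tag{1}
$$

The loss has *separation margin* if it vanishes on some interval $[m,\infty)$. Our results hold with or without this property.

## 3 Complexity of GD under arbitrary losses and stepsizes

**Assumption 1.** We have $\|\mathbf z_i\|\le1$ for all $i$, and some unit vector $\mathbf w_*$ satisfies $\langle\mathbf w_*,\mathbf z_i\rangle\ge\gamma$ for all $i$.

**Theorem 2 (Main result).** *Let $0<\gamma\le10^{-3}$ and $1/n\le\varepsilon\le10^{-6}$. For every Fenchel–Young loss and every constant stepsize $\eta>0$, there is a dataset of $n$ examples in $\mathbb R^4$ satisfying Assumption 1, and a set $J\subseteq[n]$ with $|J|\ge\varepsilon n$, such that*

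$$
\langle\mathbf w_t,\mathbf z_i\rangle<0\qquad\text{for all }i\in J\text{ and all }1\le t\le\frac{10^{-7}}{\gamma^2\varepsilon}.
$$

The matching upper bound is a version of Novikoff's argument [14], as used in [1, 2, 8]. We include it for completeness.

**Proposition 3.** *Suppose Assumption 1 holds, and run GD under a Fenchel–Young loss with constant stepsize $\eta\ge2\ell(0)/\varepsilon$. Then $\operatorname{err}(\mathbf w_t)<\varepsilon$ for some $t\le6/(\gamma^2\varepsilon)$.*

Let $T(\ell,\eta)$ be the supremum, over $n$-example datasets satisfying Assumption 1, of the first time at which the error is below $\varepsilon$.

**Corollary 4.** *In the parameter range of Theorem 2, every Fenchel–Young loss satisfies*

$$
\frac{10^{-7}}{\gamma^2\varepsilon}\le\inf_{\eta>0}T(\ell,\eta)\le\frac6{\gamma^2\varepsilon}.
$$

Taking $\varepsilon=1/n$ gives the complexity $\Theta(n/\gamma^2)$ of finding a separator. We have not optimized the constants.

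One might hope to escape the bound by decaying the stepsize, or by giving up symmetry, Lipschitz continuity or convexity. Our second theorem allows all of these changes at once.

**Assumption 2.** The loss is continuously differentiable and nonincreasing, and $g(0)>0$. For some $K\ge1$:

- **A. Convex tail.** $g$ is nonincreasing on $[0,\infty)$.
- **B. No high intermediate peak.** $g(-v')\le K\max\{g(0),g(-v)\}$ for $0\le v'\le v$.
- **C. At most quadratic growth.** $g(-v)/v\le K\,g(-v')/v'$ for $0<v'\le v$.

**Theorem 5.** *There is a universal $c_0>0$ with the following property. Suppose Assumption 2 holds, put $c=c_0K^{-3}$, and let*

$$
0<\gamma\le c,\qquad \frac1n\le\varepsilon\le\frac{c\gamma}{\ln(1/\gamma)}.
$$

*For every schedule $\eta_0\ge\eta_1\ge\dots>0$, there is a dataset of $n$ examples in $\mathbb R^4$ satisfying Assumption 1 on which a fixed set of at least $\varepsilon n$ examples has negative scores at all times $1\le t\le c/(\gamma^2\varepsilon)$.*

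Faster-growing losses are covered if the constant may depend on the loss.

**Corollary 6.** *Let $\ell$ be convex, continuously differentiable and nonincreasing, with $g(0)>0$. Suppose $g(-v)/v$ is monotone for large $v$. Then the conclusion of Theorem 5 holds for every constant stepsize, with $c>0$ depending only on $\ell$.*

### 3.1 Proof outline

Let $\theta$ be a constant multiple of $\gamma$. Our datasets contain a few *frequent* vectors and one *rare* vector, whose relative weight is $\nu=O(\varepsilon)$. The rare vector points along $(-1,1,0,0)$. Each frequent vector has positive first coordinate and zero second coordinate. Hence

$$
\mathbf w_t=(P_t-Q_t,\;Q_t,\;u_t,\;a_t),\tag{2}
$$

where $P_t$ accumulates the frequent updates and $Q_t$ the rare ones. The rare vector has negative score exactly when $P_t>2Q_t$.

For a Fenchel–Young loss, $Q_t\lesssim\eta\theta\nu t$. Two nearly opposite frequent vectors $(\theta,0,\pm1/2,0)$ add order $\eta\theta$ to $P_t$ per step while they are alternately misclassified. Such pairs are standard examples of large-stepsize oscillation. If the oscillation lasts $1/\theta^2$ steps, then $P_t\gtrsim\eta/\theta$, and the rare vector needs $1/(\theta^2\nu)$ steps to recover.

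The problem is to start the oscillation and keep it alive. An exactly symmetric pair never starts oscillating from $\mathbf w_0=\mathbf 0$. A persistent asymmetry can push the orbit into the strip where both examples are correct. For Theorem 2 we attach a second, asymmetric pair whose *cumulative* effect on $u_t$ stays small. The intermediate value theorem selects its coupling so that the second iterate has a prescribed amplitude. Monotonicity of $g$ then traps that amplitude.

For Theorem 5 there may be no such trap, so we follow an unstable orbit. We define a moving window for the amplitude and show that an orbit on either boundary is on or beyond that boundary one step later. Nested intervals then give a dataset whose orbit stays in the window. This is a discrete shooting argument in the spirit of Ważewski [15].

## 4 Examples of loss functions

The table lists losses covered by our bounds. Appendix D verifies the entries.

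| Loss | Convex | Lipschitz | Lower bound $\Omega(1/(\gamma^2\varepsilon))$ |
|---|---|---|---|
| Shannon, semi-circle, Tsallis, Rényi ($q\le2$) | yes | yes | Theorem 2; Theorem 5 with $K=2$ |
| $(1-z)_+^p$, $1<p\le2$ | yes | no | Theorem 5 with $K=1$ |
| Sigmoid $(1+e^z)^{-1}$, Savage $(1+e^z)^{-2}$ | no | yes | Theorem 5 with $K=2$ |
| Exponential; $(1-z)_+^p$, $p>2$ | yes | no | Corollary 6 |

The first row contains losses whose exponents in [2] are $1$, $2$, $1/2$ and $1/3$. By Corollary 4, they have the same worst-case classification complexity after tuning the stepsize.

## 5 Discussion and open problems

**Comparison with Wu et al.** For a Fenchel–Young loss, $L\ge\ell(0)\operatorname{err}$. For any budget $0.1/\gamma^2\le T\le10^{-7}n/\gamma^2$, Theorem 2 therefore gives a dataset with

$$
\min_{t\le T}L(\mathbf w_t)\ge\frac{10^{-7}\ell(0)}{\gamma^2T}.
$$

No constant stepsize improves on the $1/T$ rate in this range. A budget of order $n/\gamma^2$ is necessary before the acceleration of [1] can take effect.

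**Dependency on $n$.** Apply Theorem 2 with $\varepsilon=1/n$. Reaching loss $\varepsilon'=\ell(0)/(2n)$ takes $\Omega(n/\gamma^2)$ steps. An iteration bound $O(n^a(\varepsilon')^{-\alpha})$ thus requires $a\ge1-\alpha$. Whenever $\alpha<1$, removing $n$ from the bound of [2] needs additional assumptions on the data.

**Averaging, initialization and normalization.** The same examples are misclassified throughout, so weighted averages of the iterates fail too. Any fixed initialization in $\mathbb R^5$ is handled by placing the data in its orthogonal complement. To obtain unit-norm data, replace each $\mathbf z$ by the two vectors $(\mathbf z,\pm\sqrt{1-\|\mathbf z\|^2})$. This doubles $n$ and leaves all scores unchanged.

**The stochastic case.** The perceptron makes at most $1/\gamma^2$ updates [14]. With uniformly sampled examples, it reaches error below $\varepsilon$ in at most $1/(\gamma^2\varepsilon)$ expected iterations. In the worst case, using all $n$ examples per iteration under the best Fenchel–Young loss improves this by at most a constant factor.

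**What remains open.** Theorem 5 does not treat $\varepsilon\gg\gamma/\ln(1/\gamma)$, losses with irregular growth, or losses that are nonconvex on the positive half-line. Its dataset is tuned to the loss and the schedule, so it says nothing about typical data. We also do not know the best loss for GD with momentum.

## A Technical lemmas

**Lemma 7.** *Let $p\in[5]$ and $1/n\le\varepsilon\le1/36$. There are integers $j,k$ such that $n=pk+j$, $j\ge\varepsilon n$, $k\ge n/6$, and $\nu:=j/k\le36\varepsilon$.*

*Proof.* Take the least integer $j\ge\varepsilon n$ for which $p$ divides $n-j$. Then $j<\varepsilon n+p\le6\varepsilon n\le n/6$, so $k=(n-j)/p\ge n/6$. ∎

Every dataset below has $j$ copies of a rare vector $\mathbf z^0$ and $k$ copies of each of $p$ frequent vectors. Put

$$
h_t=\frac{\eta_tk}{n}\,g,\qquad f_t^i=h_t(\langle\mathbf w_t,\mathbf z^i\rangle)\ge0.
$$

Then GD reads

$$
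\mathbf w_{t+1}=\mathbf w_t+\nu f_t^0\mathbf z^0+\sum_{i\text{ frequent}}f_t^i\mathbf z^i.\tag{3}
$$

Each iterate depends continuously on the vectors. In every construction, Assumption 1 holds with $\mathbf w_*=(1,2,0,0)/\sqrt5$.

**Proof of Proposition 3.** Suppose the error is at least $\varepsilon$ at all times $t<T$. Let $G_t=n^{-1}\sum_ig(\langle\mathbf w_t,\mathbf z_i\rangle)$ and $S=\sum_{t<T}G_t$. Then $S\ge\varepsilon T/2$ and $\langle\mathbf w_T,\mathbf w_*\rangle\ge\gamma\eta S$.

Convexity gives $zg(z)\le\ell(0)-\ell(z)\le\ell(0)$, and $\|\nabla L(\mathbf w_t)\|\le G_t\le1$. Expanding squared norms yields

$$
(\gamma\eta S)^2\le\|\mathbf w_T\|^2\le2\eta\ell(0)T+\eta^2S\le3\eta^2S.
$$

Thus $\varepsilon T/2\le S\le3/\gamma^2$. ∎

## B Proof of Theorem 2

Put $\theta=3\gamma$ and $\rho=10^{-4}$. Apply Lemma 7 with $p=4$, so that $\nu<\rho/2$. For a parameter $\delta\in[0,1/100]$, take

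$$
\begin{aligned}
\mathbf z^0&=(-\theta,\theta,0,0),&\mathbf z^\pm&=(\theta,0,\pm\tfrac12,0),\\
\mathbf z^1&=(\theta,0,\tfrac\delta2,\tfrac12),&\mathbf z^2&=(\theta,0,-\tfrac\delta4,-\tfrac14).
\end{aligned}
$$

Let $\kappa=\eta k/n$. Replacing $\mathbf w_t$ by $\mathbf w_t/\kappa$ and $g$ by $g(\kappa\,\cdot)$ preserves (1) and the signs of all scores. We may therefore assume $h_t=g$.

In the coordinates (2),

$$
P_{t+1}=P_t+\theta(f_t^++f_t^-+f_t^1+f_t^2),\qquad 0\le Q_t\le\theta\nu t.
$$

Put $b_t=\theta(P_t-Q_t)$ and $\tilde u_t=u_t-\delta a_t$. The other coordinates satisfy

$$
\tilde u_{t+1}=\tilde u_t+\tfrac12\bigl[g(b_t+u_t/2)-g(b_t-u_t/2)\bigr],\tag{4}
$$

$$
a_{t+1}=a_t+\tfrac12g\Bigl(b_t+\frac{a_t+\delta u_t}2\Bigr)-\tfrac14g\Bigl(b_t-\frac{a_t+\delta u_t}4\Bigr).\tag{5}
$$

Call a time $t$ *early* if $\theta P_t<\rho$. The early times form an initial segment.

**Lemma 8.** *For some $\delta\in[0,1/100]$, we have $f_t^++f_t^-\ge\rho$ at every early time.*

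*Proof.* We choose $\delta$ below and argue by induction on $t$. If the claim holds before an early time $t$, then $P_t\ge\rho\theta t\ge Q_t$. We may thus use $0\le b_t<\rho$.

If $g(\rho)\ge\rho$, any $\delta$ works, because one of the scores $b_t\pm u_t/2$ is at most $\rho$. Otherwise, (1) gives

$$
g(z)<\rho\quad(z\ge\rho),\qquad g(z)>1-\rho\quad(z\le-\rho).\tag{6}
$$

*Starting the oscillation.* Since $g(0)=1/2$, we have $a_1=1/8$, $\tilde u_1=0$ and $u_1=\delta/8$. The number $b_1\in[0,2\theta^2]\subset[0,\rho)$ does not depend on $\delta$. By (4),

$$
\tilde u_2=\tfrac12\bigl[g(b_1+\delta/16)-g(b_1-\delta/16)\bigr].
$$

This is zero at $\delta=0$. By (6), it is below $-1/4$ at $\delta=1/100$. Choose $\delta$ so that $\tilde u_2=-1/4$. The claim then holds at times 0 and 1.

*Trapping the amplitude.* Define

$$
Y_t=(-1)^{t-1}\tilde u_t,\qquad \Gamma_*=\tfrac12\bigl[g(-\tfrac18)-g(\tfrac18)\bigr],\qquad E_t=Y_t-\Gamma_*/2.
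$$

By (6), $\Gamma_*\in[1/2-\rho,1/2]$. We add to the induction, for early $t\ge2$, the bounds

$$
|a_t|\le1,\qquad |E_t|\le1/30.\tag{7}
$$

They hold at $t=2$. Suppose they hold at an early time $t$. Then $|u_t|\le1$.

The increment in (5) has absolute value at most $1/2$. If $|a_t|>1/2$, then $a_t+\delta u_t$ has the sign of $a_t$ and magnitude at least $0.49$. By (6), the increment then points toward zero. In either case $|a_{t+1}|\le1$.

Next let $V_t=(-1)^{t-1}u_t$. Then $|V_t-Y_t|\le1/100$, so $V_t>1/5$. Equation (4) becomes

$$
E_{t+1}=-E_t+\Gamma_t-\Gamma_*,\qquad \Gamma_t=\tfrac12\bigl[g(b_t-V_t/2)-g(b_t+V_t/2)\bigr].
$$

By (6), $\Gamma_t\in[1/2-\rho,1/2]$. Hence $f_t^++f_t^-\ge2\Gamma_t\ge\rho$ and $|\Gamma_t-\Gamma_*|\le\rho$. There are three cases.

- If $E_t\ge1/40$, then $V_t/2\ge1/8+\rho$. Monotonicity gives $\Gamma_t\ge\Gamma_*$, so $|E_{t+1}|\le|E_t|$.
- If $E_t\le-1/40$, then $V_t/2\le1/8-\rho$. Monotonicity gives $\Gamma_t\le\Gamma_*$, so $|E_{t+1}|\le|E_t|$.
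- Otherwise, $|E_{t+1}|\le1/40+\rho\le1/30$.

This proves (7) at time $t+1$. ∎

**Proof of Theorem 2.** With this $\delta$, we have $P_t\ge\rho\min\{\theta t,1/\theta\}$ for all $t$. For $1\le t\le10^{-7}/(\gamma^2\varepsilon)$,

$$
2Q_t\le2\theta\nu t<\rho\theta t,\qquad 2\theta Q_t\le2\theta^2\nu t\le648\cdot10^{-7}<\rho.
$$

Thus $2Q_t<P_t$, and the rare score $-\theta(P_t-2Q_t)$ is negative. ∎

## C Extension to general losses and decaying stepsizes

### C.1 Construction

Apply Lemma 7 with $p=5$, and set

$$
\beta=\frac1{800K},\quad\Lambda=\frac{100}{\beta^2},\quad\theta=9\gamma,\quad T_0=1+\Bigl\lceil\frac{17}{\theta^2}\ln\frac2{\beta\theta}\Bigr\rceil,\quad T=\Bigl\lfloor\frac c{\gamma^2\varepsilon}\Bigr\rfloor.
$$

For sufficiently small $c_0$, the hypotheses of Theorem 5 imply

$$
\theta\le\beta/10,\qquad320K\Lambda\theta\nu T_0\le1,\qquad2000K\Lambda\theta^2\nu T\le1.\tag{8}
$$

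Indeed, $K\Lambda=O(K^3)$, and the first inequality gives $\theta T_0=O(\ln(1/\gamma)/\gamma)$.

For $\delta\in[-1/2,1/2]$, take

$$
\begin{aligned}
\mathbf z^0&=(-16\theta,16\theta,0,0),&\mathbf z^3&=(\theta/4,0,0,0),\\
\mathbf z^+&=(\theta,0,\tfrac{1+\delta}2,0),&\mathbf z^-&=(\theta,0,-\tfrac{1-\delta}2,0),\\
\mathbf z^1&=(\beta,0,0,10\beta),&\mathbf z^2&=(\beta,0,0,-4\beta).
\end{aligned}
$$

The pair $\mathbf z^\pm$ provides the long oscillation. The pair $\mathbf z^1,\mathbf z^2$ outpaces the rare vector during any initial period of rapid growth. The vector $\mathbf z^3$ moves the scores into a region where the tail of $g$ is small.

In the coordinates (2), the rare score is $-16\theta(P_t-2Q_t)$, and

$$
\begin{aligned}
P_{t+1}&=P_t+\beta(f_t^1+f_t^2)+\theta(f_t^++f_t^-)+\theta f_t^3/4,&Q_{t+1}&=Q_t+16\theta\nu f_t^0,\\
u_{t+1}&=u_t+\tfrac{1+\delta}2f_t^+-\tfrac{1-\delta}2f_t^-,&a_{t+1}&=a_t+10\beta f_t^1-4\beta f_t^2.
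\end{aligned}
$$

Let $H=h_0(0)$. Then $u_1=\delta H$ and $a_1=6\beta H$. The value $P_1\in[2\beta H,3\beta H]$ does not depend on $\delta$. The sequence $P_t$ is nondecreasing, and

$$
|a_t|\le10P_t,\qquad h_t(z)\le H\le\frac{P_1}{2\beta}\quad(z\ge0).\tag{9}
$$

If $Q_t\le P_t$, at most one member of each pair has negative score.

Define

$$
r_t=\inf\{v>0:h_t(-v)\le\Lambda v\}\in(0,\infty].
$$

This sequence is nonincreasing and does not depend on $\delta$. We have $h_t(-v)\ge\Lambda v$ for $0<v\le r_t$, with equality at $r_t$ when it is finite. Assumptions 2B and 2C then give

$$
h_t(-v)\le K\max\{H,\Lambda r_t\}\quad(0\le v\le r_t),\qquad h_t(-v)\le K\Lambda v\quad(v\ge r_t).\tag{10}
$$

Call the loss and schedule *flat* if $r_{T_0}<\infty$ and $h_{T_0}(r_{T_0}/4)>r_{T_0}$. Put

$$
\bar r_t=\begin{cases}r_t&\text{if }r_t\ge P_1,\\ r_{\max\{t,T_0\}}&\text{if }r_t<P_1\text{, in the non-flat case},\\0&\text{if }r_t<P_1\text{, in the flat case}.\end{cases}
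$$

Then $\bar r_t$ is nonincreasing and $\bar r_t\le r_t$. The signed amplitude and its window are

$$
Y_t=(-1)^{t-1}u_t,\qquad U_t=\min\{P_t,\bar r_t\},\qquad D_t=\begin{cases}-U_t&t<T_0,\\\theta P_t/2&t\ge T_0.\end{cases}
$$

We say that $\delta$ is *confined at time* $t\ge1$ if $\theta P_t<\bar r_t/8$ and $D_t\le Y_t\le U_t$.

### C.2 Three lemmas

**Lemma 9 (The tail becomes small).** *If $Q_s\le P_s$ for $1\le s<T_0$, then $h_t(\theta P_t/4)\le\theta P_t/4$ for all $t\ge T_0$.*

*Proof.* The left side is nonincreasing in $t$ and the right side is nondecreasing, so it suffices to treat $T_0$. If the inequality fails there, it fails at every earlier time. For $1\le s<T_0$, the score of $\mathbf z^3$ lies in $[0,\theta P_s/4]$. Hence $f_s^3\ge\theta P_s/4$, and

$$
P_{T_0}\ge2\beta H(1+\theta^2/16)^{T_0-1}\ge4H/\theta.
$$

By (9), the inequality holds at $T_0$ after all. ∎

**Lemma 10 (The rare vector stays behind).** *If $\delta$ is confined at times $1,\dots,t-1$, then $f_{s-1}^0\le K\Lambda P_s$ and $Q_s\le P_s/10$ for $1\le s\le t$.*

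*Proof.* Confinement at times $s,s+1\ge T_0$ gives

$$
f_s^++f_s^-\ge|u_{s+1}-u_s|=Y_s+Y_{s+1}\ge\theta P_s,
$$

so $P_{s+1}\ge(1+\theta^2)P_s$. Therefore $\sum_{s\le t}P_s\le(T_0+1+\theta^{-2})P_t\le2T_0P_t$. By (8), the asserted bounds on $f^0$ imply

$$
Q_t\le32K\Lambda\theta\nu T_0P_t\le P_t/10.
$$

We prove the bounds on $f^0$ by induction. Initially $f_0^0=H\le K\Lambda P_1$. Suppose confinement and $Q_s\le P_s/10$ hold for $1\le s\le t$. The rare score at time $t$ is $-v_0$, where $0<v_0\le16\theta P_t\le3\beta P_t$.

*Case $P_t>r_t$.* Equations (9) and (10) give $f_t^0\le K\Lambda P_t$. This case does not use confinement.

*Case $P_t\le r_t$.* Then $P_s\le r_s$ for all $s\le t$. We claim that $|a_s|\ge P_s$ for $1\le s\le t$. This holds at $s=1$.

Suppose it holds at $s$. One of $\mathbf z^1,\mathbf z^2$ has positive score. The other has score $-v$, where

$$
3\beta P_s\le v\le100\beta P_s\le r_s.
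$$

Thus $F=h_s(-v)$ satisfies $\beta F\ge300P_s$, and

$$
|a_{s+1}|\ge4\beta F-10\beta H-10P_s\ge3\beta F.
$$

If $s<t$, confinement gives $|u_{s+1}-u_s|\le2P_{s+1}$. Since $\min\{f_s^+,f_s^-\}\le H$, it follows that $f_s^++f_s^-\le8P_{s+1}+4H$. Hence

$$
(1-8\theta)P_{s+1}\le P_s+\beta F+(\beta+5\theta)H\le2P_s+\beta F.
$$

So $P_{s+1}\le2\beta F\le|a_{s+1}|$, which proves the claim.

At time $t$ we now have $v_0\le v$ and $F\ge H$. Assumption 2B gives $f_t^0\le KF\le KP_{t+1}/\beta\le K\Lambda P_{t+1}$. ∎

**Lemma 11 (Boundary orbits do not return).** *Suppose $\delta$ is confined at times $1,\dots,t$. If $Y_t=U_t$, then $Y_{t+1}\ge U_{t+1}$. If $Y_t=D_t$, then $Y_{t+1}\le D_{t+1}$.*

*Proof.* Lemma 10 gives $Q_s\le P_s/10$ for $s\le t$.

First suppose $|u_t|=U_t$, and write $U=U_t$. Confinement implies $U>0$ and $\theta P_t\le U/8$. One of $\mathbf z^\pm$ therefore has score $-v$ with $U/8\le v\le U$, and the other has score at least $U/4$. Call their coefficients in (3) $F$ and $F'$. Since $U\le r_t$, we have $F\ge\Lambda U/8$, and in particular $U\le F/100$.

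We also have $F'\le F/100$:

- If $U\ge P_1$, then $F'\le H\le U/(2\beta)\le F/100$.
- If $U<P_1$, we are in the non-flat case and $U=r_s$ for $s=\max\{t,T_0\}$. We have $h_s(U/4)\le U$, by non-flatness if $s=T_0$, and by Lemma 9 and $\theta P_t\le U$ if $s>T_0$. Also $h_s(-v)\ge\Lambda U/8$. Since $h_t$ is a multiple of $h_s$, we get $F'\le8F/\Lambda$.

It follows that $u_{t+1}$ has the sign opposite to $u_t$, and

$$
|u_{t+1}|\ge F/4-3F'/4-U\ge F/5.
$$

We next check that $U_{t+1}\le F/5$. If $U=\bar r_t$, then $U_{t+1}\le U$. If $U=P_t$, then $H\le F$, and the scores of $\mathbf z^1,\mathbf z^2$ are at least $-100\beta U\ge-v$. Thus $f_t^1,f_t^2\le KF$, and

$$
U_{t+1}\le P_{t+1}\le F/100+2\beta KF+3\theta F\le F/5.
$$

So $Y_t=U_t$ implies $Y_{t+1}\ge U_{t+1}$, and $Y_t=-U_t$ implies $Y_{t+1}\le-U_{t+1}\le D_{t+1}$.

It remains to consider $t\ge T_0$ and $Y_t=\theta P_t/2$. Both scores of $\mathbf z^\pm$ are then at least $(0.9-3/8)\theta P_t\ge\theta P_t/4$. Lemma 9 gives $|u_{t+1}-u_t|\le\theta P_t/4<|u_t|$. The sign of $u$ does not change, so $Y_{t+1}<0\le D_{t+1}$. ∎

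### C.3 Proof of Theorem 5

*Choosing $\delta$.* We construct nested compact intervals $I_t$ with two properties. Every $\delta\in I_t$ is confined at times $1,\dots,t-1$. Also, $I_t$ contains a parameter with $Y_t\ge U_t$ and one with $Y_t\le D_t$. We can take $I_1=[-1/2,1/2]$, since $Y_1=\delta H$ and $U_1\le3\beta H$.

If some $\delta\in I_t$ satisfies $\theta P_t\ge\bar r_t/8$, select it and stop with $\tau=t$. Otherwise $D_t<U_t$ throughout $I_t$. The continuous function $(Y_t-D_t)/(U_t-D_t)$ then maps some compact subinterval $I_{t+1}$ onto $[0,1]$. Lemma 11 shows that $I_{t+1}$ has both properties.

If the construction reaches $I_T$, any of its parameters works by Lemma 10. Suppose instead that it stops at $\tau<T$, and put $t_*=\max\{\tau,T_0\}$.

*Up to time $t_*$.* Lemma 10 gives $Q_t\le P_t/10$ for $t\le\tau$. Moreover $P_\tau>r_\tau$, because either $r_\tau<P_1$ or $r_\tau=\bar r_\tau\le8\theta P_\tau$. The first case in the proof of Lemma 10 therefore applies inductively for $\tau\le t<T_0$, and gives

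$$
Q_{t+1}\le16K\Lambda\theta\nu T_0P_{t+1}\le P_{t+1}/10.
$$

Thus $Q_t\le P_t/10$ for all $t\le t_*$.

*After time $t_*$.* We claim that

$$
8\theta P_t\ge r_t\qquad(t\ge t_*).\tag{11}
$$

If $\bar r_\tau>0$, then $\bar r_\tau\ge r_{t_*}$, and (11) follows from the stopping rule. If $\bar r_\tau=0$, we are in the flat case. Then $\theta P_{T_0}>r_{T_0}$, since otherwise Lemma 9 would give $h_{T_0}(r_{T_0}/4)\le r_{T_0}/4$. This proves (11).

For $t\ge t_*$, as long as $Q_t\le P_t/4$, the rare score is $-v$ with $r_t\le8\theta P_t\le v\le16\theta P_t$. By (10),

$$
Q_{t+1}-Q_t\le256K\Lambda\theta^2\nu P_t.
$$

Induction and (8) now give, for $t_*\le t\le T$,

$$
Q_t\le\Bigl(\frac1{10}+256K\Lambda\theta^2\nu T\Bigr)P_t\le\frac{P_t}4.
$$

The rare score is therefore negative at all times $1\le t\le T$. ∎

### C.4 Proof of Corollary 6

Convexity gives Assumptions 2A and 2B with $K=1$. If $g(-v)/v$ is nonincreasing on $[v_0,\infty)$, then Assumption 2C holds with $K=g(-v_0)/g(0)$, and Theorem 5 applies.

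Otherwise the ratio is eventually nondecreasing, so $\lambda=\inf_{v>0}g(-v)/v>0$. Use the constants of C.1 with $K=1$, and put $\eta_*=12\Lambda/\lambda$. If $\eta\ge\eta_*$, then $r_t=\infty$ for all $t$. The preceding proof then never uses (10), so it does not need Assumption 2C.

Now let $\eta<\eta_*$. Use Lemma 7 with $p=1$, set $\theta=3\gamma$ and $T=\lfloor c/(\gamma^2\varepsilon)\rfloor$, and take

$$
\mathbf z^1=(\theta,0,0,0),\qquad\mathbf z^0=(-\sigma\theta,\theta,0,0),\qquad\sigma\in[0,1].
$$

Write $h=h_t$, $B_t=\theta^2\sum_{s<t}f_s^1$ and $R_t=\theta^2\nu\sum_{s<t}f_s^0$. The frequent score is $B_t-\sigma R_t$, and the rare score is $-\sigma B_t+(1+\sigma^2)R_t$. It suffices to prove $\sigma B_t>2R_t$ for $1\le t\le T$.

Fix $z_*\in(0,1]$ with $g(z_*)>0$. Put $M=\eta_*g(-1)$ and $\xi=\theta^2\nu MT$. Choosing $c$ small in terms of $\ell$ ensures

$$
\xi\le z_*/10,\qquad\theta^2M\le1/10,\qquad2\nu g(-1)<g(z_*).
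$$

Take $\sigma=1$ if this gives $B_T\le1$. Otherwise use continuity to choose $\sigma$ with $\sigma B_T=1$. In both cases the rare score is at least $-1$ up to time $T$. Monotonicity of $h$ gives

$$
R_t\le\theta^2\nu h(-1)t\le\xi t/T,\qquad B_t\ge\theta^2t\,h(B_t).
$$

In the first case, either $B_t\ge z_*>2R_t$, or $B_t\ge\theta^2t\,h(z_*)>2R_t$.

In the second case, fix $t$. Every increment of $B$ up to time $T$ is at most $\theta^2M$. Once $B_s\ge B_t+\xi$, each increment is at most $\theta^2h(B_t)\le B_t/t$. Hence

$$
B_T\le B_t+\xi+\theta^2M+TB_t/t\le\tfrac15+2TB_t/t.
$$

Since $B_T\ge1$ and $\sigma B_T=1$, we obtain $\sigma B_t\ge2t/(5T)>2R_t$. ∎

## D Omitted calculation for examples

**Fenchel–Young losses.** By (1), $g$ is nonincreasing and takes values in $[1/2,1]$ on the negative half-line. Assumption 2 holds with $K=2$.

**Powers of the hinge loss and the exponential loss.** For $(1-z)_+^p$, we have $g(-v)/v=p(1+v)^{p-1}/v$. This decreases when $1<p\le2$, so $K=1$ works. For $p>2$, and for the exponential loss, the ratio eventually increases, so Corollary 6 applies.

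**Sigmoid and Savage losses.** With $s=(1+e^{-z})^{-1}$, the functions $g$ are $s(1-s)$ and $2s(1-s)^2$. Both are unimodal, peak at some $z\le0$, and satisfy $\sup g\le2g(0)$. This gives Assumptions 2A and 2B. It also gives $g(-v)\le2g(-v')$ for $0<v'\le v$, which implies Assumption 2C with $K=2$.
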